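\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\setlist[enumerate]{nosep}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\BB}{\mathcal{B}}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\epi}{\operatorname{epi}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\inte}{\operatorname{int}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\menge}[2]{\big\{{#1}~\big|~{#2}\big\}}
\newcommand{\scal}[2]{\langle{#1},{#2}\rangle}

\title{\textsf{On deciding when Meshulam's theorem holds}}
\author{Claude}
\date{Autonomous unpublished manuscript}

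\begin{document}
\maketitle

\begin{abstract}
Meshulam's theorem, as extended by Bauschke and Tung, says that relaxed projections onto finitely many polyhedra stay bounded, in whatever order they are applied. It fails for a line and the epigraph of the exponential function, whose gap is not attained.

We ask whether unattained gaps are the only obstruction. For relaxation parameters up to $1$, this is so for two sets, and for any number of sets in the plane. For three sets, there is no effective criterion at all. Boundedness is undecidable for two fixed affine subspaces and one cylinder over the epigraph of the exponential function, of which only the position varies, even when every periodic order is known to give a bounded sequence. With more subspaces, undecidability persists under over-relaxation.
\end{abstract}

\section{Introduction}

Our standing assumptions are that
\begin{equation}
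\text{$X$ is a Euclidean space, with inner product $\scal{\cdot}{\cdot}$ and norm $\|\cdot\|$,}
\end{equation}
and that
\begin{equation}
\text{$\CC$ is a finite collection of nonempty closed convex subsets of $X$.}
\end{equation}
Write $P_C$ for the projector onto $C$, and $R_{C,\tau}:=(1-\tau)\Id+\tau P_C$. For an interval $\Lambda\subseteq[0,2]$, set
\begin{equation}
\mathcal{R}_{\CC,\Lambda}:=\menge{R_{C,\tau}}{C\in\CC,\ \tau\in\Lambda}.
\end{equation}
We call $\CC$ \emph{$\Lambda$-bounded} if every sequence satisfying $x_{j+1}=R_jx_j$, with $R_j\in\mathcal{R}_{\CC,\Lambda}$, is bounded.

The next result was stated for affine subspaces by Meshulam \cite[Theorem~2]{Meshulam}, following Aharoni, Duchet, and Wajnryb \cite{ADW}. The polyhedral version is due to Bauschke and Tung \cite[Theorem~3.2]{BT}.

\begin{fact}[Meshulam; Bauschke--Tung]\label{f:M}
If all members of $\CC$ are polyhedra, then $\CC$ is $[0,\lambda]$-bounded for every $\lambda\in[0,2[$.
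\end{fact}

This has since been extended to innately regular affine subspaces of Hilbert space \cite{BT2}. Reem and Censor \cite{RC} added perturbations and string averaging. For nonpolyhedral sets, they also constructed unbounded sequences whose order is not almost cyclic.

Both limiting examples in \cite[Section~4]{BT}, the first of which consists of a line and $\epi\exp$, rest on the following result (see \cite[Corollary~4.6]{BB}).

\begin{fact}\label{f:gap}
If the gap $\inf\|C-D\|$ between two nonempty closed convex sets is not attained, then the alternating projections onto $C$ and $D$ satisfy $\|x_j\|\to\infty$.
\end{fact}

This raises a question. \emph{Is an unattained gap the only way in which Meshulam's theorem can fail? If not, can one tell from the sets whether it fails?}

There is a natural test that is stricter than attainment of the gaps. A \emph{compound operator} of $\CC$ is an operator built from $\Id$ and the projectors $P_C$, $C\in\CC$, by finitely many compositions and convex combinations with positive weights. If every compound operator has a fixed point, then every periodic order of projections gives a bounded sequence, all gaps are attained, and all weighted least squares problems for $\CC$ have solutions. Our answers are as follows.
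\begin{itemize}[itemsep=0pt]
\item Let $0<\lambda\le1$. For two sets, and also in the plane, $[0,\lambda]$-boundedness is equivalent to attainment of all gaps (Theorem~\ref{t:plane}).
\item For two fixed affine subspaces and one movable copy of $(\epi\exp)\times\RR^m$, it is undecidable, even if all compound operators have fixed points (Theorem~\ref{t:main}, our main result).
\item The hypotheses of Theorem~\ref{t:plane} are sharp (Section~\ref{s:ex}).
\item The problem is also undecidable for each rational $\lambda\in\left]1,2\right[$ (Theorem~\ref{t:over}).
\end{itemize}

The closest undecidability results that we know are those of Blondel and Tsitsiklis \cite{BlT}, on the boundedness of matrix products, and of Dube \cite{Dube}, on whether a self-affine set meets a segment (see also \cite{JK}). In our setting all maps are nonexpansive, so that escape to infinity cannot come from the growth of matrix products. We borrow Dube's representation of words by affine contractions, and a squaring device familiar from probabilistic automata (see, e.g., \cite{BlC}). The main task is to realize such contractions by \emph{orthogonal} projections, in such a way that no choice of order or relaxation can corrupt the computation.

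Section~\ref{s:orbits} collects tools, and Section~\ref{s:plane} contains the positive result. In Section~\ref{s:code}, we encode the halting problem by affine maps, which are turned into projections in Section~\ref{s:main}. Limiting examples follow in Section~\ref{s:ex}, and over-relaxation is treated in Section~\ref{s:over}. For unexplained notation, see \cite{BC} and \cite{Rocky}.

\section{Orbits of constant height}\label{s:orbits}

The \emph{$\Lambda$-orbit} $O_\Lambda(x)$ consists of the images of $x$ under all finite, possibly empty, products of members of $\mathcal{R}_{\CC,\Lambda}$. The first lemma is elementary; compare \cite[Theorem~9]{RC}.

\begin{lemma}\label{l:orbit}
The following hold.
\begin{enumerate}[(i)]
\item $\CC$ is $\Lambda$-bounded $\Leftrightarrow$ some $\Lambda$-orbit is bounded $\Leftrightarrow$ every $\Lambda$-orbit is bounded.
\item For $0<\lambda\le1$, we have: $[0,1]$-bounded $\Rightarrow$ $[0,\lambda]$-bounded $\Rightarrow$ $\{1\}$-bounded.
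\item If $\CC$ is not $\{1\}$-bounded, then every sequence of projections whose order contains all finite strings of members of $\CC$ is unbounded.
\end{enumerate}
\end{lemma}
\begin{proof}
(i): All products are nonexpansive, so the orbits are either all bounded or all unbounded. In the second case, every finite sequence of iterates can be continued to a point of arbitrarily large norm. Repeating this gives an unbounded sequence.

(ii): The first implication is clear. Since $R_{C,\lambda}^j\to P_C$ pointwise, the closure of $O_{[0,\lambda]}(x)$ contains $O_{\{1\}}(x)$.

(iii): Suppose that $\|x_j\|\le M$ for all $j$. For each product $W$ of projectors, some $Wx_j$ is a term of the sequence. Hence $\|Wx_0\|\le\|Wx_j\|+\|x_j-x_0\|\le3M$, contrary to (i).
\end{proof}

When $X=Y\times\RR$, we refer to the last coordinate as the \emph{height}, and we write $C'$ for the closure of the image of $C$ in $Y$. (Vertical motion driven by the projected sets also underlies the counterexample to De Pierro's conjecture in \cite{CRW}.)

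\begin{lemma}\label{l:height}
Suppose that $X=Y\times\RR$, and that $(0,1)$ is a recession direction of every $C\in\CC$.
\begin{enumerate}[(i)]
\item The point $P_C(y,z)$ has height at least $z$. Its height equals $z$ if and only if $(P_{C'}y,z)\in C$, in which case $P_C(y,z)=(P_{C'}y,z)$.
\item If $\CC$ is $\Lambda$-bounded, then some $\Lambda$-orbit has constant height.
\end{enumerate}
\end{lemma}
\begin{proof}
(i): Let $(q,t):=P_C(y,z)$, so that $\scal{(y-q,z-t)}{c-(q,t)}\le0$ for all $c\in C$. Taking $c=(q,t+1)$ gives $t\ge z$. If $t=z$, then the same inequality says that $q=P_{C'}y$. Conversely, $(P_{C'}y,z)$ is the nearest point of $C'\times\RR\supseteq C$, so it equals $P_C(y,z)$ whenever it lies in $C$.

(ii): The closure of an orbit is compact and invariant. By (i), the orbit of a highest point of this closure has constant height.
\end{proof}

Now let $\BB$ be a finite collection of affine subspaces of $Y$, let $B$ be a further affine subspace, and let $s\colon B\to\RR$ be affine and nonconstant. Set
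\begin{equation}\label{e:C}
C(s):=\menge{(y,z)\in B\times\RR}{s(y)\ge \exp(-z)},\qquad
\CC(s):=\menge{A\times\RR}{A\in\BB}\cup\{C(s)\}.
\end{equation}
We have $s=\alpha\xi$ for some $\alpha>0$ and some Cartesian coordinate $\xi$ on $B$. The inequality in \eqref{e:C} then reads $\xi\ge\exp(-z-\ln\alpha)$. Thus $C(s)$ is congruent to $(\epi\exp)\times\RR^{\dim B-1}$, and $s$ affects only its position.

\begin{proposition}\label{p:test}
Suppose that $1\in\Lambda\subseteq[0,\lambda]$, where $\lambda<2$. Then $\CC(s)$ is $\Lambda$-bounded if and only if
\begin{equation}\label{e:test}
(\exists\,y\in Y)\quad \inf s\big(P_B(O_\Lambda(y))\big)>0,
\end{equation}
where orbits in $Y$ refer to the collection $\BB\cup\{B\}$.
\end{proposition}
\begin{proof}
Write $C:=C(s)$. If \eqref{e:test} holds, pick $z$ such that $\exp(-z)$ is below the infimum. For $y'\in O_\Lambda(y)$, we have $(P_By',z)\in C\subseteq B\times\RR$, and so $P_C(y',z)=(P_By',z)$. The orbit of $(y,z)$ is therefore $O_\Lambda(y)\times\{z\}$, which is bounded by Fact~\ref{f:M}.

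Conversely, suppose that $\CC(s)$ is $\Lambda$-bounded, and let $(y,z)$ have an orbit of constant height. For each $(y',z)$ in this orbit, $q:=P_{C'}y'$ satisfies $s(q)\ge \exp(-z)$ by Lemma~\ref{l:height}. Hence $q$ is interior to $C'=\{b\in B\mid s(b)\ge0\}$ relative to $B$, and so $q=P_By'$. By induction, the orbit is $O_\Lambda(y)\times\{z\}$, and the infimum in \eqref{e:test} is at least $\exp(-z)$.
\end{proof}

\section{Two sets, and sets in the plane}\label{s:plane}

For a unit vector $u$, let $\CC_u$ consist of those members of $\CC$ that have $u$ as a recession direction. The empty collection counts as bounded, its orbits being singletons.

\begin{proposition}\label{p:rec}
If every $\CC_u$ is $[0,1]$-bounded, then so is $\CC$.
\end{proposition}
\begin{proof}
Suppose that $\mathcal{R}_{\CC,[0,1]}$ generates an unbounded sequence $(x_j)$. With $c:=2\max_{C\in\CC}\|P_C0\|$, we have $\|x_{j+1}\|\le\|x_j\|+c$. For large $r$, let $b$ be the first index with $\|x_b\|\ge2r$, and let $a<b$ be the last earlier index with $\|x_a\|\le r$. Then
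\begin{equation}\label{e:far}
\|x_j\|\ge r-c\qquad(a\le j\le b).
\end{equation}
Let $r\to\infty$ along a sequence for which $x_a/r$ converges to a unit vector $u$.

Measure height along $u$, and let $O$ be a bounded $[0,1]$-orbit of $\CC_u$ of constant height. By Lemma~\ref{l:height}(i), the set $O+tu$ is invariant under $\mathcal{R}_{\CC_u,[0,1]}$ for every $t\ge0$. Put $M:=\sup\|O\|$. By \cite[Theorem~8.2]{Rocky}, there is $\delta\in\left]0,1\right[$ such that $d_C(ru)\ge2\delta r$ for all $C\in\CC\smallsetminus\CC_u$ and all large $r$. Put $\eta:=\delta/3$.

We claim that, for large $r$,
\begin{equation}\label{e:mono}
\|x_j-ru\|\le\delta r\quad\Rightarrow\quad d_{O+tu}(x_{j+1})\le d_{O+tu}(x_j)\ \text{ for } t\in\{0,\eta r\}.
\end{equation}
Write $x_{j+1}=R_{C,\tau}x_j$. If $C\in\CC_u$, then \eqref{e:mono} follows from invariance and nonexpansiveness. Otherwise, $v:=x_j-P_Cx_j$ satisfies $\|v\|\ge\delta r\ge2\|w-P_C0\|$ for all $w\in O+tu$. Since $\scal{v}{P_Cx_j-P_C0}\ge0$, we get $\scal{v}{x_j-w}\ge\|v\|^2/2$. Hence $\|x_{j+1}-w\|^2\le\|x_j-w\|^2-\tau(1-\tau)\|v\|^2$, which proves \eqref{e:mono}.

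Let $a\le j\le b$, and suppose that the premise of \eqref{e:mono} holds at the indices $a,\dots,j-1$. Then
\begin{equation}\label{e:two}
\|x_j\|\le r+2M\quad\text{and}\quad\|x_j-\eta ru\|\le\|x_a-\eta ru\|+2M=(1-\eta)r+o(r).
\end{equation}
Together with \eqref{e:far}, this gives, uniformly in $j$,
\[
\eta\|x_j-ru\|^2=\|x_j-\eta ru\|^2-(1-\eta)\|x_j\|^2+\eta(1-\eta)r^2\le o(r^2).
\]
For large $r$, the premise thus holds at $j$ as well. By induction, \eqref{e:two} holds for $j=b$, contradicting $\|x_b\|\ge2r$.
\end{proof}

\begin{theorem}\label{t:plane}
Let $0<\lambda\le1$, and suppose that $\CC$ has two members or that $\dim X=2$. Then $\CC$ is $[0,\lambda]$-bounded if and only if the gap between any two of its members is attained.
\end{theorem}
\begin{proof}
Necessity follows from Lemma~\ref{l:orbit}(ii) and Fact~\ref{f:gap}. For sufficiency, we may take $\lambda=1$. If $\CC=\{C,D\}$ and $(c,d)\in C\times D$ attains the gap, then every point of the segment $[c,d]$ has the projections $c$ and $d$. Hence this segment is invariant, and Lemma~\ref{l:orbit}(i) applies.

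Now let $X=\RR\times\RR$. By Proposition~\ref{p:rec}, we may assume that $(0,1)$ is a recession direction of all members. Let the interval $I_C$ be the image of $C$ in the first factor, and set $\alpha:=\max_C\inf I_C$ and $\beta:=\min_C\sup I_C$. If $\alpha<\beta$, then the members of $\CC$ have a common point, and we are done. Otherwise, the compact interval $J:=[\beta,\alpha]$ meets every $C'$, and so $P_{C'}(J)=C'\cap J$.

We claim that $C'\cap J\subseteq I_C$. A point $e\in(C'\cap J)\smallsetminus I_C$ would be an endpoint of $I_C$; by symmetry, say $e=\inf I_C$. Pick $D\in\CC$ with $\sup I_D=\beta\le e$. The gap between $C$ and $D$ is then $e-\beta$, and it is not attained because $e\notin I_C$. This proves the claim.

For large $z$, the endpoints of $(C'\cap J)\times\{z\}$ therefore lie in $C$, for every $C\in\CC$. By convexity, so does the whole segment. Lemma~\ref{l:height}(i) now shows that $J\times\{z\}$ is invariant.
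\end{proof}

\section{Encoding the halting problem}\label{s:code}

\subsection*{From Conway's maps to words}

We start from the universality of FRACTRAN \cite{Conway}.

\begin{fact}[Conway]\label{f:Conway}
There is a finite list of positive rationals with the following property. For an integer $n\ge1$, let $\Phi(n):=qn$, where $q$ is the first entry of the list for which $qn$ is an integer; if there is none, then $\Phi(n)$ is undefined. Then the set
\[
H:=\menge{n\ge1}{\text{$\Phi^j(n)$ is undefined for some $j$}}
\]
is not recursive.
\end{fact}

Let $p$ be the product of the denominators. The entry applied to $n$ depends only on $r:=n\bmod p$. Call it $q_r$, and let $S$ be the set of residues for which it exists. Note that $q_rp$ and $q_rr$ are integers. Multiplying all $q_r$ by a large integer congruent to $1$ modulo $p$ changes no residue along any trajectory. We may thus assume that $q_r>1$ for all $r\in S$.

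Consider the alphabet $\Sigma:=\{a_r,b_r\mid0\le r<p\}\cup\{\star\}$, and the words $w_n:=a_r^n\,b_r\star$, where $r=n\bmod p$. For $r\in S$ and $0\le r'<p$, form the two pairs of nonempty words
\begin{equation}\label{e:pairs}
\big(a_r^{p},\ a_{r'}^{q_rp}\big)\qquad\text{and}\qquad\big(a_r^{r}b_r,\ a_{r'}^{q_rr}b_{r'}\big).
\end{equation}
List all these pairs as $(g_1,h_1),\dots,(g_k,h_k)$, sorted first by \emph{decreasing} $r$, then by \emph{increasing} $r'$, and then as in \eqref{e:pairs}. Put $(g_0,h_0):=(\star,\star)$.

A sequence $(i_j)$ in $\{0,\dots,k\}$ is \emph{admissible} if, for each $j$, either $i_{j+1}\ge i_j$ or $i_{j+1}=0$. An infinite admissible sequence is a \emph{solution for $n$} if
\begin{equation}\label{e:pcp}
g_{i_1}g_{i_2}g_{i_3}\cdots=w_nh_{i_1}h_{i_2}h_{i_3}\cdots.
\end{equation}
This is an infinite Post correspondence problem with a constraint on the order. The constraint is what will allow us to work with only three sets.

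\begin{lemma}\label{l:words}
There is a solution for $n$ if and only if $n\notin H$. Every solution contains infinitely many zeros, and no solution is eventually periodic.
\end{lemma}
\begin{proof}
Cut a sequence after each zero, and call the pieces \emph{rounds}. Write $n=pl+r$, where $0\le r<p$.

Suppose that $n\notin H$, and let $r':=\Phi(n)\bmod p$. Take $l$ copies of the first pair in \eqref{e:pairs}, one copy of the second, and then $(\star,\star)$. This round has $g$-word $w_n$ and $h$-word $w_{\Phi(n)}$. Continuing with $\Phi(n),\Phi^2(n),\dots$ gives a solution.

Conversely, consider a solution. Since $w_n$ ends in $\star$, there is a first round, and its $g$-word is $w_n$. Hence $r\in S$, and the round consists of $l$ pairs of the first kind, one of the second kind, and $(\star,\star)$, where only $r'$ can vary. Its $h$-word is thus
\[
w'=a_{r_1}\cdots a_{r_m}b_{r_{m+1}}\star,\qquad\text{where } m=\Phi(n)\text{ and } r_1\le\dots\le r_{m+1}.
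\]
Cancelling $w_n$ in \eqref{e:pcp}, we see that there is a second round, with $g$-word $w'$. But the subscripts in the $g$-word of a round cannot increase. So all the $r_j$ are equal to a single $r'$, and the shape of the words in \eqref{e:pairs} forces $m\equiv r'\pmod p$. Thus $w'=w_{\Phi(n)}$, and deleting the first round leaves a solution for $\Phi(n)$.

By induction, $n\notin H$, and the rounds have the $g$-words $w_n,w_{\Phi(n)},w_{\Phi^2(n)},\dots$. Their lengths are unbounded because all $q_r>1$. This excludes eventual periodicity.
\end{proof}

\subsection*{From words to affine maps}

Identify $\Sigma$ with $\{0,\dots,\nu-1\}$, where $\nu\ge3$, and put $I:=[0,\nu]$. For each $\sigma\in\Sigma$, pick a rational $\theta_\sigma\in\left]0,1/(2\nu)\right]$, and set $\varphi_\sigma(x):=\sigma+\theta_\sigma x$. The sets $\varphi_\sigma(I)$ are disjoint subintervals of $I$. For a word $g=\sigma_1\cdots\sigma_l$, put $\varphi_g:=\varphi_{\sigma_1}\circ\dots\circ\varphi_{\sigma_l}$. Next, set
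\begin{equation}
E:=\RR^5,\qquad\psi(x,y):=(x,y,x^2,xy,y^2),\qquad K:=\conv\psi(I\times I).
\end{equation}
Affine functions on $E$ correspond to polynomials of degree at most $2$ in $(x,y)$. In particular, the compact convex set $K$ lies in no hyperplane, and we can fix a rational point $\bar e\in\inte K$. Moreover, the identities
\begin{equation}
F_i(\psi(x,y))=\psi\big(\varphi_{g_i}(x),\varphi_{h_i}(y)\big)\qquad\text{and}\qquad s_n(\psi(x,y))=\big(x-\varphi_{w_n}(y)\big)^2
\end{equation}
define affine bijections $F_0,\dots,F_k$ of $E$ and nonconstant affine functions $s_n\colon E\to\RR$, all with rational coefficients. We have $F_i(K)\subseteq K$ and $s_n\ge0$ on $K$. Consequently,
\begin{equation}\label{e:int}
F_i(\inte K)\subseteq\inte K\qquad\text{and}\qquad s_n>0\text{ on }\inte K.
\end{equation}

Let $\xi,\zeta$ be the fixed points of $\varphi_{g_i},\varphi_{h_i}$, and let $\alpha,\beta$ be their slopes. The affine change of coordinates $\psi(x,y)\mapsto\psi(x-\xi,y-\zeta)$ turns $F_i$ into $\diag(\alpha,\beta,\alpha^2,\alpha\beta,\beta^2)$. Hence the linear part of $F_i$ has the form
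\begin{equation}\label{e:diag}
D_i=V_i^{-1}\Delta_iV_i,
\end{equation}
where $V_i$ and $\Delta_i$ are rational, and $\Delta_i$ is diagonal with diagonal entries in $\left]0,1/6\right]$.

\begin{lemma}\label{l:affine}
Let $(i_j)$ be an infinite admissible sequence. If it is a solution for $n$, then $s_nF_{i_1}\cdots F_{i_j}\to0$ uniformly on bounded subsets of $E$. If it is not, then $\min_Ks_nF_{i_1}\cdots F_{i_j}>0$ for some $j$.
\end{lemma}
\begin{proof}
With $g:=g_{i_1}\cdots g_{i_j}$ and $h:=w_nh_{i_1}\cdots h_{i_j}$, we have
\begin{equation}\label{e:square}
s_nF_{i_1}\cdots F_{i_j}(\psi(x,y))=\big(\varphi_g(x)-\varphi_h(y)\big)^2.
\end{equation}
For a solution, $g$ and $h$ share their first $j$ letters, so \eqref{e:square} is at most $(\nu6^{-j})^2$ on $I\times I$. The affine functions thus tend to $0$ uniformly on $K$, and hence on bounded sets, because $\inte K\ne\varnothing$. Otherwise, for large $j$, neither of $g,h$ is a prefix of the other. Then the compact intervals $\varphi_g(I)$ and $\varphi_h(I)$ are disjoint.
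\end{proof}

\section{Undecidability for three sets}\label{s:main}

The two projections between a pair of affine subspaces have adjoint linear parts. So each map that we build in comes with an unwanted reverse map. The translation parts, however, can be chosen freely. We use them to send the unwanted maps into $\inte K$, where they are harmless by \eqref{e:int}.

\subsection*{Affine maps on a cycle}

Let $N:=3k$, and arrange the vertices $0,\dots,N-1$ in a cycle. To each step $v\to u$ between neighbours, we attach an affine map $f_{v,u}\colon E\to E$, with linear part $G_{v,u}$. First, set
\begin{equation}\label{e:steps}
f_{v,v+1}:=\Id\quad(0\le v\le N-2),\qquad f_{N-1,0}:=F_0,\qquad f_{3i-2,\,3i-3}:=F_i\quad(1\le i\le k).
\end{equation}
The step carrying $F_i$ receives the \emph{label} $i$. All steps not listed in \eqref{e:steps} are called \emph{bad}.

\begin{lemma}\label{l:cycle}
One can choose the ratios $\theta_\sigma$, rational affine maps for the bad steps, and rational positive definite matrices $Q_0,\dots,Q_{N-1}$, such that for every step $v\to u$:
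\begin{enumerate}[(i)]
\item $Q_vG_{v,u}=(Q_uG_{u,v})^{\mathsf T}$;
\item the spectral radius of $G_{v,u}G_{u,v}$ is at most $1/6$;
\item $f_{v,u}(K)\subseteq\inte K$ if the step is bad.
\end{enumerate}
\end{lemma}
\begin{proof}
Take $\theta_\sigma:=1/(2\nu)$ for $\sigma\ne\star$. This determines $F_1,\dots,F_k$. Fix $\varepsilon\in\left]0,1/6\right]$ such that $\bar e+G(K)\subseteq\inte K$ whenever $\|G\|\le\varepsilon$. For $1\le i\le k$ and positive integers $c_i,c_i'$, set
\[
Q_{3i-3}:=c_iV_i^{\mathsf T}\Delta_iV_i,\qquad Q_{3i-2}:=c_iV_i^{\mathsf T}V_i,\qquad Q_{3i-1}:=c_i'\Id.
\]
Condition (i) amounts to
\begin{equation}\label{e:back}
G_{v+1,v}=Q_{v+1}^{-1}Q_v\quad(0\le v\le N-2)\qquad\text{and}\qquad G_{0,N-1}=Q_0^{-1}D_0^{\mathsf T}Q_{N-1}.
\end{equation}
For $v=3i-3$, this holds by \eqref{e:diag}. For the bad steps, we take \eqref{e:back} as the definition of the linear part, and we let $\bar e$ be the value at $0$.

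Choose $c_1,c_1',c_2,c_2',\dots$ in turn, each so large that $\|G_{v+1,v}\|\le\varepsilon$ for the bad steps with $v\le N-2$. Finally, $D_0\to0$ as $\theta_\star\to0$, while $K$ and the $Q_v$ do not depend on $\theta_\star$. So we can arrange that $\|D_0\|\le\varepsilon$ and $\|G_{0,N-1}\|\le\varepsilon$. Then (ii) and (iii) hold.
\end{proof}

Every $f_{v,u}$ maps $K$ into $K$, and $\inte K$ into $\inte K$. For a walk $v_0=0,v_1,v_2,\dots$ on the cycle, the numbers
\begin{equation}
m_j:=\min_K\,s_nf_{v_0,v_1}\cdots f_{v_{j-1},v_j}
\end{equation}
are therefore nonnegative and nondecreasing in $j$.

After a step with label $i\ge1$, a walk is at the vertex $3i-3$, from which the downward step is bad. Hence the label sequence of an infinite walk without bad steps is infinite and admissible. Every infinite admissible sequence arises in this way, by walking upwards between the labelled steps. Lemma~\ref{l:affine}, Lemma~\ref{l:cycle}(iii), and \eqref{e:int} now give the following alternative for each infinite walk from $0$:
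\begin{equation}\label{e:alt}
\begin{gathered}
\text{either it has no bad step and its labels form a solution for $n$,}\\
\text{or $m_j>0$ for some $j$.}
\end{gathered}
\end{equation}

\subsection*{Three affine subspaces and the main result}

From now on in this section, congruences are taken modulo $3$. Each vertex has exactly one neighbour in each of the two classes other than its own.

\begin{lemma}\label{l:gram}
There are rational affine subspaces $B_0,B_1,B_2$ of $Y:=\RR^{20N}$, and rational affine coordinates $(e_v)_{v\equiv c}\in E^k$ on each $B_c$, with the following property. If $y\in B_{c'}$ has the coordinates $(e_u)_{u\equiv c'}$ and $c\ne c'$, then the $v$-coordinate of $P_{B_c}y$ is $f_{v,u}(e_u)$, where $u$ is the neighbour of $v$ with $u\equiv c'$.
\end{lemma}
\begin{proof}
Let $\Gamma$ be the $5N\times5N$ matrix with the blocks $\Gamma_{v,v}:=Q_v$, $\Gamma_{v,u}:=Q_vG_{v,u}$ for neighbours, and zero elsewhere. Write $|e|_v^2:=e^{\mathsf T}Q_ve$. By Lemma~\ref{l:cycle}(i), the matrix $\Gamma$ is symmetric, and $G_{u,v}$ is the adjoint of $G_{v,u}\colon(E,|\cdot|_u)\to(E,|\cdot|_v)$. By Lemma~\ref{l:cycle}(ii), the latter map has norm at most $1/\sqrt6$. Hence
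\[
e^{\mathsf T}\Gamma e\ge\sum_v|e_v|_v^2-\frac{2}{\sqrt6}\sum_v|e_v|_v\,|e_{v+1}|_{v+1}\ge\Big(1-\frac2{\sqrt6}\Big)\sum_v|e_v|_v^2,
\]
and $\Gamma$ is positive definite. Diagonalizing this form over $\mathbb{Q}$, and writing each diagonal entry as a sum of four rational squares, we obtain $\Gamma=M^{\mathsf T}M$ for an injective rational $20N\times5N$ matrix $M$. Let $M_v$ denote its block columns.

Since $M^{\mathsf T}$ is surjective, there are rational points $y_0,y_1,y_2\in Y$ with
\[
M_v^{\mathsf T}y_c=\begin{cases}0,&\text{if } v\equiv c;\\ Q_vf_{v,u}(0),&\text{if $v$ has a neighbour $u\equiv c$.}\end{cases}
\]
Let $B_c$ consist of the points $y_c+\sum_{v\equiv c}M_ve_v$. Distinct vertices in one class are not neighbours, so the corresponding $M_v$ have orthogonal ranges. Therefore the $v$-coordinate of $P_{B_c}y$ is $Q_v^{-1}M_v^{\mathsf T}y$. For $y\in B_{c'}$, this equals $f_{v,u}(0)+G_{v,u}e_u$.
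\end{proof}

Write $P_c:=P_{B_c}$, and define $\hat s_n\colon B_0\to\RR$ by applying $s_n$ to the coordinate $e_0$. We use \eqref{e:C} with $B=B_0$ and $\BB=\{B_1,B_2\}$, so that
\begin{equation}
\CC(\hat s_n)=\big\{B_1\times\RR,\ B_2\times\RR,\ C(\hat s_n)\big\}.
\end{equation}
The space and the two affine subspaces do not depend on $n$. The third set is congruent to $(\epi\exp)\times\RR^{5k-1}$, and the rational coefficients of $\hat s_n$ are computable from $n$.

\begin{theorem}[main result]\label{t:main}
Let $0<\lambda\le1$. For every $n\ge1$, the following hold.
\begin{enumerate}[(i)]
\item Every compound operator of $\CC(\hat s_n)$ has a fixed point.
\item If $n\in H$, then $\CC(\hat s_n)$ is $[0,\lambda]$-bounded.
\item If $n\notin H$, then $\CC(\hat s_n)$ is neither $\{1\}$-bounded nor $[0,\lambda]$-bounded. Moreover, projections onto independently and uniformly chosen members are almost surely unbounded.
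\end{enumerate}
Consequently, no algorithm decides $[0,\lambda]$-boundedness, or $\{1\}$-boundedness, of these collections of three sets.
\end{theorem}
\begin{proof}
After deleting repeated factors, a product of the $P_c$ whose leftmost factor is $P_0$ takes the form $P_{c_0}\cdots P_{c_j}$, where $c_0=0$ and $c_l\ne c_{l+1}$. Such products correspond bijectively to the walks $v_0=0,\dots,v_j$, via $v_l\equiv c_l$. By Lemma~\ref{l:gram},
\begin{equation}\label{e:walk}
(\forall y\in Y)\quad\hat s_n(P_{c_0}\cdots P_{c_j}y)=s_nf_{v_0,v_1}\cdots f_{v_{j-1},v_j}(e),
\end{equation}
where $e$ is the $v_j$-coordinate of $P_{c_j}y$.

(ii): By Lemma~\ref{l:words}, there is no solution for $n$. By \eqref{e:alt} and K\"onig's lemma, there are $j_0$ and $\delta>0$ such that $m_j\ge\delta$ for all walks and all $j\ge j_0$. Let $y\in B_0$ have all its coordinates equal to $\bar e$. Then $e\in\inte K$ in \eqref{e:walk}. So \eqref{e:walk} is at least $\delta$ when $j\ge j_0$, and it is positive for the finitely many shorter walks. Thus $\hat s_nP_0$ has a positive infimum on $O_{\{1\}}(y)$. The $P_c$ are affine, so $O_{[0,1]}(y)\subseteq\conv O_{\{1\}}(y)$, and the infimum on $O_{[0,1]}(y)$ is the same. Now apply Proposition~\ref{p:test} with $\Lambda=[0,1]$.

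(iii): Take a walk without bad steps whose labels form a solution, and let $y\in Y$ be arbitrary. As $j$ varies, $e$ takes only finitely many values. Hence \eqref{e:walk} tends to $0$ by Lemma~\ref{l:affine}. So \eqref{e:test} fails for $\Lambda=\{1\}$, and $\CC(\hat s_n)$ is not $\{1\}$-bounded. The remaining claims follow from Lemma~\ref{l:orbit}, since a random order almost surely contains every finite string.

(i): Let $T$ be a compound operator. If it involves at most one set, then it fixes the points of that set. So assume that it involves at least two. Let $T'$ be built in the same way from $P_0,P_1,P_2$. Since these are affine, $T'$ is a convex combination, with positive weights, of products $W_1,\dots,W_l$ of the $P_c$.

Let $K_c$ consist of the points of $B_c$ with all coordinates in $K$, and put $Z:=\conv(K_0\cup K_1\cup K_2)$. Then $P_c(Z)\subseteq K_c$, and so $T'$ has a fixed point $y$ in the compact convex set $Z$. We claim that
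\begin{equation}\label{e:pos}
\hat s_n(P_0Uy)>0\quad\text{for every product $U$ of the $P_c$.}
\end{equation}
All these numbers are nonnegative. If $\hat s_n(P_0Uy)=0$, then substituting $y=T'y$ gives $\hat s_n(P_0UW_iy)=0$ for every $i$. Repeating this, we obtain $\hat s_n(P_0UW^ty)=0$ for all $t$, where $W:=W_1\cdots W_l$.

At least two different projectors occur in $W$. Hence the formal product $P_0UWW\cdots$ defines an infinite walk, which is eventually periodic because the cycle is finite. By Lemma~\ref{l:words} and \eqref{e:alt}, we have $m_j>0$ for all large $j$. Now \eqref{e:walk} gives $\hat s_n(P_0UW^ty)>0$ for large $t$. This contradiction proves \eqref{e:pos}.

In the evaluation of $T'y$, the projector $P_0$ is applied to finitely many points $y'$, each a convex combination of points $Uy$. By \eqref{e:pos}, there is $z$ with $(P_0y',z)\in C(\hat s_n)$ for all of them. Then $P_{C(\hat s_n)}(y',z)=(P_0y',z)$ at each of these points, and so $T(y,z)=(T'y,z)=(y,z)$.
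\end{proof}

\begin{remark}\label{r:semi}
The transcendence of $\exp$ plays no role. All proofs remain valid if the inequality in \eqref{e:C} is replaced by ``$z>0$ and $s(y)\ge1/z$''. The problem is thus undecidable for three rational semialgebraic sets. For two such sets, or for any number of them in the plane, it is decidable by Theorem~\ref{t:plane} and the Tarski--Seidenberg theorem. So three is the least possible number of sets in Theorem~\ref{t:main}.
\end{remark}

\section{Two limiting examples}\label{s:ex}

\subsection{The gap criterion fails for three sets in $\RR^3$}

The dimension in Theorem~\ref{t:main} is large, but periodic and random orders already behave differently in dimension three.

\begin{example}\label{ex:3}
In $\RR^3$, consider the plane $A:=\RR\times\{-1\}\times\RR$, the line $L:=\{(1,-1)\}\times\RR$, and the closed convex set
\[
C:=\menge{(x,y,z)}{y\ge x^4,\ z\ge0,\ yz\ge x^2}.
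\]
The image of $C$ in $\RR^2$ is the closed set $C'=\{(x,y)\mid y\ge x^4\}$. For $(x,y)\notin C'$, we have $P_{C'}(x,y)=(t,t^4)$, where $t^4>y$ and $x=t+4t^3(t^4-y)$. Hence $[0,1]\times[-1,1]$ is invariant under $P_{A'}$, $P_{L'}$, and $P_{C'}$. Every compound operator of $\{A',L',C'\}$ thus has a fixed point. Its evaluation there involves finitely many points of $C'$, and these lift to $C$ at a common height. By Lemma~\ref{l:height}(i), every compound operator of $\{A,L,C\}$ has a fixed point.

Nevertheless, $\{A,L,C\}$ is not $\{1\}$-bounded. Otherwise, there would be an orbit of constant height $z$, and it would contain $(1,-1,z)$. Alternating between $C$ and $A$ would give points $(t_j,t_j^4,z)\in C$ for $j\ge1$, where $t_0=1$ and $t_{j-1}=t_j+4t_j^3(1+t_j^4)$. Then $0<t_j\to0$ and $z\ge t_j^{-2}$, which is absurd.
\end{example}

\subsection{The gap criterion fails under over-relaxation}

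\begin{example}\label{ex:over}
Let $1<\lambda<2$. In $\RR^2$, set
\[
A:=\{-1\}\times\RR\qquad\text{and}\qquad C:=\menge{(y,z)}{0\le y\le\lambda-1-\exp(-z)}.
\]
The gap equals $1$ and is attained. By Lemma~\ref{l:height}(i), a $[0,\lambda]$-orbit of constant height $z$ would contain $(-1,z)$ and $R_{C,\lambda}(-1,z)=(\lambda-1,z)$. Since $\lambda-1\in C'$, the last point would have to lie in $C$, which it does not. So $\{A,C\}$ is not $[0,\lambda]$-bounded.
\end{example}

\section{Over-relaxation}\label{s:over}

For the remainder of the paper,
\begin{equation}
\text{$\lambda\in\left]1,2\right[$ is rational, and $\mu:=\lambda-1$.}
\end{equation}
Over-relaxed projections can leave the set $Z$ used above, so a different construction is needed. A \emph{$\lambda$-step} is a map $R_{A,\lambda}$, where $A$ is an affine subspace. Equivalently, it is an affine map that has a fixed point, and whose linear part is symmetric with spectrum in $\{1,-\mu\}$. Cartesian products of $\lambda$-steps are $\lambda$-steps.

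\subsection{Factoring the maps $F_i$}

Put $\omega:=4(1-\mu)/\sqrt\mu$, and equip $E$ with the norm $\|(\xi_1,\xi_2,\omega\xi_3,\omega\xi_4,\omega\xi_5)\|$. In Section~\ref{s:code}, we now take all ratios $\theta_\sigma$ equal to $\theta:=\mu^{2L}$.

\begin{lemma}\label{l:factor}
If the integer $L$ is large enough, then each $F_i$ is a product of at least two $\lambda$-steps, with coefficients in $\mathbb{Q}(\sqrt\mu)$.
\end{lemma}
\begin{proof}
Let $\mathcal{S}$ be the semigroup generated by the linear $\lambda$-steps with such coefficients. It contains every diagonal matrix whose diagonal entries lie in $\{1,\mu^2,\mu^4,\dots\}$. The symmetric matrices
\[
R:=\begin{pmatrix}1-\mu&\sqrt\mu\\ \sqrt\mu&0\end{pmatrix}\quad\text{and}\quad R':=\begin{pmatrix}0&\sqrt\mu\\ \sqrt\mu&1-\mu\end{pmatrix}
\]
have the eigenvalues $1$ and $-\mu$, and $(RR')^2=\mu^2\left(\begin{smallmatrix}1&\omega\\0&1\end{smallmatrix}\right)$. Let them act on the Cartesian coordinates $(\omega\xi_l,\xi_j)$, where $j\le2<l$. On the other coordinates, let $R$ act as $-\mu\Id$ and $R'$ as $\Id$. We find that $\mu^2S_{l,j}\in\mathcal{S}$, where the shear $S_{l,j}$ adds $\xi_j$ to $\xi_l$.

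Through $\psi$, each of the substitutions $x\mapsto x+1$ and $y\mapsto y+1$ induces a map whose linear part is a product of three such shears. The substitutions $x\mapsto\theta x$ and $y\mapsto\theta y$ induce diagonal matrices in $\mathcal{S}$, whose product is $\theta\diag(1,1,\theta,\theta,\theta)$. Substitutions in $x$ commute with those in $y$, and the words $g_i,h_i$ are nonempty. Hence $D_i$ is $\theta$ times a product of diagonal members of $\mathcal{S}$ and of at most $L_0$ shears, where $L_0$ does not depend on $L$.

If $L>L_0$, then distributing the scalar $\theta=\mu^{2L}$ over the shears gives $D_i=\mu^2D_i'$ with $D_i'\in\mathcal{S}$. Finally, $F_i=R_{\{F_i(0)/\lambda\},\lambda}\,R_{\{0\},\lambda}\,D_i'$.
\end{proof}

\subsection{Enforcing the order}

We build a directed graph, starting with the vertices $0,\dots,k$. Whenever $i'\ge i$ or $i'=0$, join $i$ to $i'$ by a directed path with new interior vertices, called a \emph{link}. Its edges carry the factors of $F_{i'}$ from Lemma~\ref{l:factor}, from left to right. The resulting graph is strongly connected, and no edge is a loop. Let $\mathcal{V}$ be its vertex set, and put $Y:=\RR^{\mathcal{V}}\times E$.

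For an edge $\epsilon$ from $v$ to $u$, define $R_\epsilon\colon Y\to Y$ as follows. On $E$, it acts by the factor that $\epsilon$ carries. On $\RR^{\mathcal{V}}$, it acts by
\begin{equation}
t_v\mapsto1-\mu t_v\qquad\text{and}\qquad t_u\mapsto\mu(1-t_u),
\end{equation}
and it fixes the other coordinates. Then $R_\epsilon=R_{A_\epsilon,\lambda}$ for an affine subspace $A_\epsilon$ of $Y$. The action on $\RR^{\mathcal{V}}$ preserves the cube $[0,1]^{\mathcal{V}}$, and it sends the unit vector $\chi_u$ to $\chi_v$. Set
\begin{equation}
\rho(t):=1-t_0+\sum_{v\ne0}t_v\qquad\text{and}\qquad\tilde s_n(t,e):=\kappa\rho(t)+s_n(e),
\end{equation}
where $\kappa$ is a positive integer. On the cube, $\rho(t)=\|t-\chi_0\|_1$. We use \eqref{e:C} with $B=Y$, and with $\BB$ the collection of all $A_\epsilon$. All data lie in $\mathbb{Q}(\sqrt\mu)$.

\begin{theorem}\label{t:over}
There is $\kappa$ such that, for all $n\ge1$, the collection $\CC(\tilde s_n)$ is $[0,\lambda]$-bounded if and only if $n\in H$. Hence $[0,\lambda]$-boundedness is undecidable for a fixed finite collection of affine subspaces together with one movable cylinder over $\epi\exp$.
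\end{theorem}
\begin{proof}
Let $y:=((\tfrac12,\dots,\tfrac12),\bar e)$. Its $\{\lambda\}$-orbit is bounded by Fact~\ref{f:M}. For $j=\ell$, the right side of \eqref{e:square} has the form $(a+\alpha x-\beta x')^2$ in the two variables $x,x'$, where $|a|\le\nu$ and $0<\alpha,\beta\le\theta^\ell\le\mu^{2\ell}$. So there is $\kappa_0$, independent of $n$, $\ell$, and $i_1,\dots,i_\ell$, such that
\begin{equation}\label{e:lip}
\big|s_nF_{i_1}\cdots F_{i_\ell}(e')-s_nF_{i_1}\cdots F_{i_\ell}(\bar e)\big|\le\kappa_0\mu^{2\ell}
\end{equation}
whenever $e'$ is the $E$-component of a point of this orbit. Put $c:=\min\{\frac12,1-\mu\}$, and choose $\kappa$ with $\kappa c\mu^2\ge\kappa_0+1$.

Consider any point $(t,e)=R_{\epsilon_1}\cdots R_{\epsilon_m}y$ of the orbit. Let $\epsilon_1,\dots,\epsilon_j$ be the longest initial segment, possibly empty, that is a walk starting at $0$. Say that this walk ends at $v$ and contains $\ell$ complete links, which end at $i_1,\dots,i_\ell$. This sequence is admissible.

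Let $t'$ be the first component of $R_{\epsilon_{j+1}}\cdots R_{\epsilon_m}y$. Then $\|t'-\chi_v\|_1\ge c$. This is clear if $j=m$. If $j<m$, then $\epsilon_{j+1}$ starts at a vertex $v'\ne v$, and so $t'_{v'}\ge1-\mu$.

The product $R_{\epsilon_1}\cdots R_{\epsilon_j}$ sends $\chi_v$ to $\chi_0$, and it acts on each coordinate of $\RR^{\mathcal{V}}$ separately. Each link affects a given coordinate at most twice, each time with slope $-\mu$. Hence $\rho(t)\ge c\mu^{2\ell+2}$. Moreover, $e=F_{i_1}\cdots F_{i_\ell}(e')$, with $e'$ as in \eqref{e:lip}. Altogether,
\begin{equation}\label{e:lower}
\tilde s_n(t,e)\ge\mu^{2\ell}+s_nF_{i_1}\cdots F_{i_\ell}(\bar e).
\end{equation}

Suppose that $n\in H$. The last term in \eqref{e:lower} is nonnegative. By Lemmas~\ref{l:words} and~\ref{l:affine} and K\"onig's lemma, there are $\ell_0$ and $\delta>0$ such that it is at least $\delta$ whenever $\ell\ge\ell_0$. So $\tilde s_n\ge\min\{\delta,\mu^{2\ell_0}\}$ on $O_{\{\lambda\}}(y)$. For $0\le\tau\le\lambda$, the map $R_{A_\epsilon,\tau}$ is a convex combination of $\Id$ and $R_\epsilon$. Hence $O_{[0,\lambda]}(y)\subseteq\conv O_{\{\lambda\}}(y)$, and \eqref{e:test} holds.

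Now suppose that $n\notin H$. Let $(i_j)$ be a solution, and let $y'\in Y$ be arbitrary. Let $U_\ell$ be the product of the $R_\epsilon$ along the links $0\to i_1\to\dots\to i_\ell$. Let $W$ be the product along a closed walk from $0$ that visits every vertex. On $\RR^{\mathcal{V}}$, the map $W$ is a strict contraction that fixes $\chi_0$. If $i_\ell=0$, then the nonexpansive map $U_\ell$ fixes $\chi_0$ too.

Let $\ell\to\infty$ through the infinitely many indices with $i_\ell=0$. Then the first component of $U_\ell W^\ell y'$ tends to $\chi_0$. Since $(W^\ell y')$ is bounded by Fact~\ref{f:M}, Lemma~\ref{l:affine} yields $\tilde s_n(U_\ell W^\ell y')\to0$. So \eqref{e:test} fails. In both cases, Proposition~\ref{p:test} completes the proof.
\end{proof}

\subsection{Summary}

Beyond polyhedra, the validity of Meshulam's theorem can be described as follows.
\begin{itemize}[itemsep=0pt]
\item For $\lambda\le1$, it is governed by the gaps if there are two sets or if the sets are planar.
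\item The gaps do not suffice for three sets in $\RR^3$, nor for two planar sets when $\lambda>1$.
\item For every rational $\lambda\in\left]0,2\right[$, it is undecidable in a fixed dimension, with only one nonpolyhedral set. Three sets suffice when $\lambda\le1$.
\end{itemize}
We have not tried to minimize the dimension, and we do not know whether the problem is decidable for semialgebraic sets in $\RR^3$.

\begin{thebibliography}{99}
\setlength{\itemsep}{-2pt}

\bibitem{ADW} R.\ Aharoni, P.\ Duchet, and B.\ Wajnryb: Successive projections on hyperplanes, \emph{Journal of Mathematical Analysis and Applications}~103 (1984), 134--138.

\bibitem{BB} H.H.\ Bauschke and J.M.\ Borwein: Dykstra's alternating projection algorithm for two sets, \emph{Journal of Approximation Theory}~79 (1994), 418--443.

\bibitem{BC} H.H.\ Bauschke and P.L.\ Combettes: \emph{Convex Analysis and Monotone Operator Theory in Hilbert Spaces}, 2nd edition, Springer, 2017.

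\bibitem{BT} H.H.\ Bauschke and T.T.\ Tung: On a result by Meshulam, arXiv:2506.22553.

\bibitem{BT2} H.H.\ Bauschke and T.T.\ Tung: Extending Meshulam's result on the boundedness of orbits of relaxed projections onto affine subspaces from finite to infinite-dimensional Hilbert spaces, arXiv:2602.00544.

\bibitem{BlC} V.D.\ Blondel and V.\ Canterini: Undecidable problems for probabilistic automata of fixed dimension, \emph{Theory of Computing Systems}~36 (2003), 231--245.

\bibitem{BlT} V.D.\ Blondel and J.N.\ Tsitsiklis: The boundedness of all products of a pair of matrices is undecidable, \emph{Systems \& Control Letters}~41 (2000), 135--140.

\bibitem{CRW} R.\ Cominetti, V.\ Roshchina, and A.\ Williamson: A counterexample to De Pierro's conjecture on the convergence of under-relaxed cyclic projections, arXiv:1801.03216.

\bibitem{Conway} J.H.\ Conway: FRACTRAN: a simple universal programming language for arithmetic, in \emph{Open Problems in Communication and Computation}, Springer, 1987, 4--26.

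\bibitem{Dube} S.\ Dube: Undecidable problems in fractal geometry, \emph{Complex Systems}~7 (1993), 423--444.

\bibitem{JK} T.\ Jolivet and J.\ Kari: Undecidable properties of self-affine sets and multi-tape automata, arXiv:1401.0705.

\bibitem{Meshulam} R.\ Meshulam: On products of projections, \emph{Discrete Mathematics}~154 (1996), 307--310.

\bibitem{RC} D.\ Reem and Y.\ Censor: On the boundedness of infinite products of relaxed projections: perturbations resilience and dynamic string-averaging, arXiv:2607.25797.

\bibitem{Rocky} R.T.\ Rockafellar: \emph{Convex Analysis}, Princeton University Press, 1970.

\end{thebibliography}
\end{document}
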